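\documentclass[draftcls, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Rdom}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}

\begin{document}

\title{A Level-Crossing Convergence Proof For Randomly Permuted Inexact Block Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The permutation-based randomized block successive upper-bound minimization (PR-BSUM) algorithm updates blocks of variables in a fresh random order in every sweep. Shi, Sun, Lu, Hong and Razaviyayn used the supermartingale convergence theorem to show that its limit points are almost surely stationary, even if the subproblems have several solutions. In this paper, we derive their theorem from the fact that a nonincreasing sequence crosses a given level at most once. The proof takes no expectations and needs no lower bound on the objective. Its only estimate is that the probabilities of disjoint events add up to at most one.
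\end{abstract}

\begin{IEEEkeywords}
Block coordinate descent, block successive upper-bound minimization, random permutation, stationary convergence, symmetric nonnegative matrix factorization.
\end{IEEEkeywords}

\section{Introduction}
Many problems in signal processing and data analysis become easy once all blocks of variables but one are frozen. Block coordinate descent (BCD) exploits this by minimizing the objective over one block at a time. Block successive upper-bound minimization (BSUM) \cite{Razav2013} is an inexact version of BCD, which minimizes a locally tight upper bound instead. If the blocks are taken cyclically and the subproblems have several solutions, both methods can accumulate at nonstationary points, as Powell's examples show \cite{Powell1973}.

Randomization removes this obstacle. For blocks sampled with replacement, this is due to Razaviyayn \cite{RazavPHD}; see also \cite[Corollary 1]{Hong2016}. In their work on symmetric nonnegative matrix factorization (SNMF), Shi \emph{et al.} \cite{Shi2017} considered the permutation-based randomized BSUM (PR-BSUM) algorithm, which samples without replacement. Their main result \cite[Theorem 3.1]{Shi2017} says that if the objective is regular and bounded below, then almost surely all limit points are stationary. They estimate the conditional expected decrease in a sweep, apply the supermartingale convergence theorem to show that certain optimality gaps are summable, and pass to the limit along a subsequence.

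We know of no other proof of that theorem, but several techniques have been used for related algorithms. The inexact BCD method of \cite{Yang2020} is also analyzed by supermartingales. For randomized proximal linearization, the work \cite{Yang2026} combines a telescoping sum with the conditional Borel--Cantelli lemma. Closer to the present paper are two covering arguments. Chen, Li and Lu \cite[Proposition 4.11]{Chen2021} cover the nonstationary points by neighborhoods that randomized coordinate gradient descent visits only finitely often. Greenstein and Hallak \cite{Green2026} analyze random direction steps by applying the conditional Borel--Cantelli lemma over a countable family of balls.

We also use a covering, and we borrow two further ideas. One is that a monotone random search leaves each level of the objective for good, so that it spends a mean time of at most $1/p$ on a level that it leaves with probability at least $p$ per step. This is Wegener's fitness-level method for evolutionary algorithms \cite{Wegener2001}; see also \cite[Sec. 2.2]{Sudholt2011}. The other is to count crossings of rational levels, as in Doob's upcrossing argument \cite{Doob1953}. What we add is a choice of covering sets for which each of these steps is immediate.

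Specifically, this paper contributes the following:
\begin{itemize}
\item First, we give a short and self-contained proof of \cite[Theorem 3.1]{Shi2017}. The only result it takes from probability theory is the first Borel--Cantelli lemma.\footnote{If $\sum_k\prob(A_k)<\infty$, then with probability one only finitely many of the events $A_k$ occur. This is the union bound $\prob(\bigcup_{k\geq K}A_k)\leq\sum_{k\geq K}\prob(A_k)\rightarrow 0$.}
\item Second, we note that the same proof covers objectives that are unbounded below, as well as other randomized block selection rules, and that it yields the convergence of the randomized SNMF algorithms of \cite{Shi2017}.
\end{itemize}

Section II describes the algorithm, proves the theorem and compares the proof with earlier arguments. Section III treats SNMF, and Section IV concludes. The Appendix shows that the one restriction on tie-breaking, which is implicit in \cite{Shi2017}, is necessary.

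\emph{Notations}: Vectors and matrices are set in bold lowercase and bold uppercase, respectively, and $\Vert\cdot\Vert$ is the Frobenius norm. The $i$-th block of $\bx$ is $\bx_i$, and $(\bx_{<i},\by_i,\bx_{>i})$ is $\bx$ with that block replaced by $\by_i$. The $i$-th row of $\bX$ is $\bX_{i:}$. Following \cite{Razav2013}, the directional derivative is $f'(\bx;\bd)\triangleq\liminf_{t\downarrow0}\,(f(\bx+t\bd)-f(\bx))/t$. We abbreviate ``with probability one'' as w.p.1.

\section{The PR-BSUM Algorithm And Its Convergence}
In this section, we recall the framework of \cite[Sec. III-A]{Shi2017} and prove its convergence theorem. We then point out which steps of the earlier arguments have been removed.

\subsection{The algorithm and the convergence theorem}
Let $\cX_i\subseteq\Rdom^{n_i}$, $i=1,\ldots,m$, be closed convex sets, let $\cX\triangleq\cX_1\times\cdots\times\cX_m$, and let $f:\cX\rightarrow\Rdom$. The problem is
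\begin{equation}\label{eq:P}
\min_{\bx\in\cX}\; f(\bx_1,\ldots,\bx_m).
\end{equation}
A direction $\bd$ is \emph{feasible} at $\bz\in\cX$ if $\bz+\bd\in\cX$, and $\bz$ is \emph{stationary} if $f'(\bz;\bd)\geq0$ for all feasible $\bd$. We call $f$ \emph{regular} if, at every $\bz\in\cX$, it suffices to check this for the feasible directions supported on a single block. Since $\cX$ is a product, this holds whenever $f$ is regular in the sense of \cite{Tseng2001,Razav2013}.

The algorithm uses functions $u_i:\cX_i\times\cX\rightarrow\Rdom$ that satisfy the conditions of \cite[Assumption 3.1]{Shi2017}, namely the following.

\begin{assump}\label{as:u}
For all $i$, all $\bx\in\cX$ and $\by_i\in\cX_i$, and all $\bd$ feasible at $\bx$ and supported on block $i$,
\begin{subequations}
\begin{align}
&u_i(\bx_i;\bx)=f(\bx);\label{eq:tight}\\
&u_i(\by_i;\bx)\geq f(\bx_{<i},\by_i,\bx_{>i});\label{eq:upper}\\
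&u_i'(\bx_i;\bx,\bd_i)=f'(\bx;\bd);\label{eq:grad}\\
&u_i\ \textrm{is continuous}.\label{eq:cont}
\end{align}
\end{subequations}
\end{assump}
Here $u_i'(\bx_i;\bx,\bd_i)$ is the directional derivative of $u_i(\cdot;\bx)$ at $\bx_i$ along $\bd_i$. By \eqref{eq:tight} and \eqref{eq:cont}, $f$ is continuous.

\begin{table}[htbp]
\centering
\caption{Algorithm 1: The PR-BSUM algorithm of \cite{Shi2017}}
\label{tab:alg}
\begin{tabular}{|rl|}
\hline
0. & choose $\bx^0\in\cX$ and put $\bx=\bx^0$\\
1. & \textbf{for} $k=0,1,2,\ldots$\\
2. & \quad draw a fresh uniformly random permutation of $\{1,\ldots,m\}$\\
3. & \quad \textbf{for} each $i$, in the order drawn\\
4. & \quad\quad replace $\bx_i$ by any minimizer of $u_i(\cdot;\bx)$ over $\cX_i$\\
5. & \quad \textbf{end}\\
6. & \quad put $\bx^{k+1}=\bx$\\
7. & \textbf{end}\\
\hline
\end{tabular}
\end{table}

Table \ref{tab:alg} lists the algorithm. As in \cite{Shi2017}, it is understood that the minimizers in Step 4 exist, that the iterates are random variables, and that each permutation is independent of the past. Thus ties may be broken in any way that does not look at future permutations. Let $i_k$ be the block updated first in sweep $k$. All we use about the randomness is that
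\begin{equation}\label{eq:indep}
i_k\ \textrm{is uniform on}\ \{1,\ldots,m\}\ \textrm{and independent of}\ \bx^k.
\end{equation}

The next statement is \cite[Theorem 3.1]{Shi2017} without the hypothesis that $f$ is bounded below.

\begin{theorem}\label{thm:main}
Suppose that $f$ is regular and that Assumption \ref{as:u} is satisfied. Then, w.p.1, all limit points of the PR-BSUM sequence $\{\bx^k\}$ are stationary for problem \eqref{eq:P}.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:upper} and \eqref{eq:tight}, updating block $i$ at $\bx$ gives an objective value of at most $\min u_i(\cdot;\bx)\leq f(\bx)$. So no update increases $f$, and the first update of sweep $k$ already ensures that
\begin{equation}\label{eq:descent}
f(\bx^{k+1})\leq u_{i_k}(\by;\bx^k),\quad\forall\,\by\in\cX_{i_k}.
\end{equation}

For each block $i$ and each rational number $q$, define
\begin{equation}\label{eq:U}
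\cU_{i,q}\triangleq\bigcup_{\by\in\cX_i}\big\{\bx\in\cX:\ u_i(\by;\bx)<q<f(\bx)\big\}.
\end{equation}
These countably many sets are open in $\cX$, by continuity. They cover every nonstationary point $\bz\in\cX$. Indeed, regularity and \eqref{eq:grad} give $i$ and $\bd_i$ with $\bz_i+\bd_i\in\cX_i$ and $u_i'(\bz_i;\bz,\bd_i)<0$. Hence $u_i(\bz_i+t\bd_i;\bz)<u_i(\bz_i;\bz)=f(\bz)$ for some $t\in(0,1]$, and there is a rational $q$ between these two values. As all limit points lie in $\cX$, it suffices to show that each fixed $\cU_{i,q}$ is visited only finitely often w.p.1.

On the event $E_k\triangleq\{\bx^k\in\cU_{i,q},\ i_k=i\}$, we have from \eqref{eq:descent} that
\[
f(\bx^{k+1})<q<f(\bx^k).
\]
A nonincreasing sequence satisfies this for at most one $k$, so the events $E_k$ are disjoint. By \eqref{eq:indep},
\begin{equation}\label{eq:key}
\sum_{k=0}^\infty\prob(\bx^k\in\cU_{i,q})=m\sum_{k=0}^\infty\prob(E_k)\leq m,
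\end{equation}
and the first Borel--Cantelli lemma finishes the proof.
\end{IEEEproof}

\begin{remark}\label{rem:general}
Taking $\by=\bx^k_{i_k}$ in \eqref{eq:descent} gives $f(\bx^{k+1})\leq f(\bx^k)$, so the proof uses the updates only through \eqref{eq:descent}. After its first update, a sweep may therefore take any feasible steps that do not increase $f$, or none at all. Moreover, \eqref{eq:indep} can be relaxed to $\prob(i_k=i\mid\bx^k)\geq p$ for all $i$ and $k$ and some $p>0$, in which case the bound in \eqref{eq:key} becomes $1/p$. This includes the randomized BSUM algorithm of \cite{RazavPHD,Hong2016}.
\end{remark}

\subsection{Comparison with the earlier arguments}
The proof in \cite{Shi2017} also starts from \eqref{eq:descent}, and it uses regularity and \eqref{eq:grad} in the same way. The difference lies in between. That proof keeps account of \emph{how much} the objective decreases, in order to show that the gaps
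\[
g_i(\bx^k)\triangleq f(\bx^k)-\min_{\by\in\cX_i}u_i(\by;\bx^k)
\]
are summable w.p.1. It can be shortened by replacing the supermartingale theorem with total expectations and the monotone convergence theorem. Even then, one must treat the gaps as integrable random variables, telescope against a lower bound on $f$, exchange sum and expectation, and carry the vanishing of the gaps over to a limit point. The proof above asks only \emph{whether} a level is crossed, and it replaces all of these steps by the disjointness of the events $E_k$ and a countable union. The lower bound on $f$ could also be removed from the earlier proof, by passing to $e^f$ and $e^{u_i}$; here it never comes up.

The covering arguments of \cite{Chen2021,Green2026} work with small neighborhoods of individual points. With the sets \eqref{eq:U}, there is no radius or margin of decrease to choose and no subcover to extract. Nor do we need to show that infinitely many visits produce infinitely many favorable draws, which is the role of the conditional Borel--Cantelli lemma in \cite{Green2026}. A single favorable draw rules out all later visits.

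\begin{remark}
The summability obtained in \cite{Shi2017} can be read off from \eqref{eq:key}. Let $\bx^0$ be fixed and let $f\geq f_*$. The bound \eqref{eq:key} holds for every real $q$. The levels $q$ with $\bx^k\in\cU_{i,q}$ form an interval of length $g_i(\bx^k)$ inside $[f_*,f(\bx^0)]$. Integrating \eqref{eq:key} over this range gives
\[
\sum_{k=0}^\infty\expect\big[g_i(\bx^k)\big]\leq m\big(f(\bx^0)-f_*\big).
\]
\end{remark}

\section{Application To SNMF}
Given a symmetric matrix $\bM\in\Rdom^{n\times n}$, the SNMF problem is
\begin{equation}\label{eq:SNMF}
\min_{\bX\in\Rdom^{n\times r},\ \bX\geq0}\; F(\bX)\triangleq\Vert\bM-\bX\bX^T\Vert^2,
\end{equation}
where the constraint is entrywise. We identify $\bX$ with a vector $\bx$ whose blocks are either the entries or the rows of $\bX$, and consider upper bounds of the form
\begin{equation}\label{eq:surrogate}
u_i(\by_i;\bx)=F(\bx_{<i},\by_i,\bx_{>i})+(\by_i-\bx_i)^T\bH_i(\bx)(\by_i-\bx_i).
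\end{equation}

\begin{corollary}\label{cor:SNMF}
Let each $\bH_i(\bx)$ be positive semidefinite and continuous in $\bx$. Then, w.p.1, the distance from the PR-BSUM iterates to the set of stationary points of \eqref{eq:SNMF} tends to zero.
\end{corollary}

\begin{IEEEproof}
The polynomial $F$ is differentiable and hence regular. The last term of \eqref{eq:surrogate} is continuous and nonnegative, and it vanishes together with its $\by_i$-gradient at $\by_i=\bx_i$. Thus Assumption \ref{as:u} holds. Furthermore,
\[
\Vert\bX\Vert^2={\rm Tr}(\bX\bX^T)\leq\sqrt{n}\,\Vert\bX\bX^T\Vert\leq\sqrt{n}\,\big(\Vert\bM\Vert+\sqrt{F(\bX)}\big),
\]
so the sublevel sets of $F$ are compact. Therefore the subproblems have solutions and the iterates are bounded. A subsequence staying at a positive distance from the stationary set would have a nonstationary limit point, which Theorem \ref{thm:main} excludes w.p.1.
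\end{IEEEproof}

With entries as blocks, $\bH_i=0$ gives the exact BCD method of \cite{Vandaele2016} with permuted updates. The upper bound of the scalar-wise algorithm PR-sBSUM of \cite{Shi2017} has the weight $\frac12\max(12X_{ij}^2-\partial^2F/\partial X_{ij}^2,\,0)$ for the entry $X_{ij}$. That of the row-wise algorithm PR-vBSUM, with its constant chosen as the largest eigenvalue, has
\[
\bH_i=2\big(\lambda_{\max}(\bQ_i)\bI-\bQ_i\big),\qquad \bQ_i\triangleq\sum_{l\neq i}\bX_{l:}^T\bX_{l:}-M_{ii}\bI.
\]
The repeated updates of each row in PR-vBSUM are allowed by Remark \ref{rem:general}.

\section{Conclusions}
We have proved the almost sure stationary convergence of the PR-BSUM algorithm by a level-crossing argument. The nonstationary points are covered by countably many open sets, each attached to a block and a rational level. On every visit to such a set, the objective falls below that level for good with probability at least $1/m$. Hence almost surely none of these sets contains a limit point.

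\appendices
\section{Tie-breaking cannot be allowed to see future permutations}
The proof in \cite{Shi2017} begins by averaging uniformly over the permutations conditionally on $\bx^k$, so it presupposes \eqref{eq:indep}. The following example shows that the theorem fails if Step 4 may look even one sweep ahead.

Take $m=2$, $\cX_1=\cX_2=[0,1]$, $f(\bx)=-x_1x_2$ and $\bx^0=(0,0)$, with exact block minimization and independent uniform permutations. Let every update return $0$, with one exception: block 1 returns $1$ if the current order is $(2,1)$ and the next order is $(1,2)$. In that case the very next update resets $x_1$ to $0$. So whenever a block is updated, the other block equals $0$. The objective of the subproblem is then constant, and the value returned is a minimizer.

The exception occurs at the even values of $k$ independently, each time with probability $1/4$, and thus infinitely often w.p.1. Hence $(1,0)$ is a limit point w.p.1. It is not stationary, because $f'((1,0);(0,1))=-1$.

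\end{document}
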